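\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theo}{Theorem}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{defi}{Definition}

\title{\LARGE \bf A Counting Proof of Stability for Predictive Safety Filters
with a Decreasing Cost Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A predictive safety filter can be made stabilizing by imposing a decreasing
bound on its predicted cost. Milios, Wabersich, Berkel, and Schwenkel proved
that the closed loop is then bounded and converging, provided that the stage
cost dominates a $\mathcal{K}_\infty$ function of the state norm and that the
bound starts below such a function, keeps the filter feasible, and loses at
least a fixed fraction of the stage cost per step. We give a shorter proof
under the same assumptions. It counts the time steps at which the state lies
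outside a given ball. The count is finite, which is convergence, and it is
zero for small initial states, which is boundedness. No level set, series, or
convergence theorem is needed. Under the corresponding assumptions, the same
count proves their theorems on uniform asymptotic stability and on tracking.
A scalar example attains the bound on the count.
\end{abstract}

\section{INTRODUCTION}
Inputs proposed by a human operator or a learning algorithm usually come
without guarantees. A predictive safety filter~\cite{Wabersich} uses model
predictive control (MPC) to correct them so that the constraints hold, but it
does not make the state settle. Milios et al.~\cite{Milios} therefore add an
upper bound on the predicted cost and lower it as the system evolves. Their
main result \cite[Theorem~1]{Milios} has two conclusions: trajectories that
start near the origin stay near it, and all trajectories converge. They are
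proved there by two separate arguments. This note reads both from one count.

\textit{Related work:}
Enforcing a cost decrease through a constraint goes back at least to
suboptimal MPC~\cite{Scokaert} and is used for active learning
in~\cite{Soloperto}. The filter in~\cite{Didier} is analyzed with a Lyapunov
function of the state and a warm start. The filter in~\cite{Saccani} permits
temporary cost increases and is shown to be $\ell_2$-stable, for square
summable desired inputs and a stage cost with a quadratic lower bound. The
hypotheses of these two results differ from those of~\cite{Milios}.

The shortest known alternative to a Lyapunov argument that we are aware of is
to sum the decrease inequality. Such sums give MPC performance
bounds~\cite{GrueneRantzer}, \cite[Section~IV-C]{Milios}, and stability
criteria based on them are developed in~\cite{Teel}. Counting the time steps
spent outside a ball is also an established device. It appears in classical
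proofs of uniform attractivity, and we borrow it from turnpike
theory~\cite{Gruene}; see \cite[Proposition~1]{Schiller} for a recent passage
from a sum to a count.

\textit{Contribution:}
We observe that, for the filter of~\cite{Milios}
(Section~\ref{sec:filter}), the count can replace the entire stability
analysis, because a set with fewer than one element is empty. This gives a
proof of \cite[Theorem~1]{Milios} in a few lines, under its original
assumptions and without any auxiliary result
(Section~\ref{sec:convergence}). If the cost bound lies below a
$\mathcal{K}_\infty$ function of the current state norm at all times, starting
the count later gives \cite[Theorem~2]{Milios} (Section~\ref{sec:uniform}).
Section~\ref{sec:comparison} lists the steps that are saved. Under the tracking
versions of the assumptions, the count gives \cite[Theorem~3]{Milios}
(Section~\ref{sec:tracking}). An example shows that the bound on the count can
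hold with equality (Section~\ref{sec:example}).

\textit{Notation:}
We write $\mathbb{I}_{\geq a}$ and $\mathbb{I}_{[a,b]}$ for the integers in
$[a,\infty)$ and $[a,b]$, and $\#S$ for the possibly infinite number of
elements of a set $S$. The class $\mathcal{K}_\infty$ consists of the
continuous, strictly increasing, unbounded functions
$\alpha:\mathbb{R}_{\geq0}\to\mathbb{R}_{\geq0}$ with $\alpha(0)=0$.

\section{Preliminaries and Problem Statement}
The setting of this section and the next is that of~\cite{Milios}. The plant is
\begin{equation}\label{eq:system}
  x(k+1)=f(x(k),u(k)),\qquad k\in\mathbb{I}_{\geq0},
\end{equation}
where $f:\mathbb{R}^n\times\mathbb{R}^m\to\mathbb{R}^n$ is continuous and
$f(0,0)=0$. States must lie in $\mathbb{X}\subseteq\mathbb{R}^n$ and inputs in
a compact set $\mathbb{U}\subset\mathbb{R}^m$, both containing the origin.

Fix a horizon $N\geq1$ and a terminal set $\mathbb{X}_\mathrm{f}$. An input
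sequence $u_{\cdot|k}=(u_{0|k},\dots,u_{N-1|k})$ generates the predictions
$x_{0|k}=x(k)$ and $x_{i+1|k}=f(x_{i|k},u_{i|k})$. Let $\mathcal{U}(x(k))$ be
the set of sequences for which
\begin{subequations}
\begin{align}
  (x_{i|k},u_{i|k})&\in\mathbb{X}\times\mathbb{U},
     \quad i\in\mathbb{I}_{[0,N-1]},\label{eq:constraints}\\
  x_{N|k}&\in\mathbb{X}_\mathrm{f},\label{eq:terminal}
\end{align}
\end{subequations}
and let $\mathcal{X}:=\{x\mid\mathcal{U}(x)\neq\emptyset\}$. Given a desired
input $u_\mathrm{des}(k)\in\mathbb{R}^m$, a safety filter minimizes an
objective $G$, such as $\lVert u_\mathrm{des}(k)-u_{0|k}\rVert^2$, over
$\mathcal{U}(x(k))$. The following properties are required in addition.

\begin{defi}\label{def:stability}
The closed loop is called

\textit{(1) bounded and converging} if $x(k)\to0$ and, for every
$\varepsilon>0$, there is a $\delta>0$ such that $\lVert x(0)\rVert<\delta$
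implies $\lVert x(k)\rVert<\varepsilon$ for all $k\geq0$;

\textit{(2) uniformly asymptotically stable} if $x(k)\to0$ and, for every
$\varepsilon>0$, there is a $\delta>0$ such that, for every $k_0\geq0$,
$\lVert x(k_0)\rVert<\delta$ implies $\lVert x(k)\rVert<\varepsilon$ for all
$k\geq k_0$.
\end{defi}

\section{The Stabilizing Filter}\label{sec:filter}
A stage cost $\ell:\mathbb{R}^n\times\mathbb{R}^m\to\mathbb{R}_{\geq0}$ and a
terminal cost $V_\mathrm{f}:\mathbb{R}^n\to\mathbb{R}_{\geq0}$ define the
predicted cost
\begin{equation}\label{eq:cost}
  J(x(k),u_{\cdot|k}):=\sum_{i=0}^{N-1}\ell(x_{i|k},u_{i|k})
  +V_\mathrm{f}(x_{N|k}).
\end{equation}

\begin{ass}\label{ass:cost}
Both $\ell$ and $V_\mathrm{f}$ are continuous and vanish at the origin. For
some $\alpha_\ell\in\mathcal{K}_\infty$, we have
$\ell(x,u)\geq\alpha_\ell(\lVert x\rVert)$ on $\mathbb{X}\times\mathbb{U}$.
\end{ass}

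At time $k$, the filter holds a \emph{stability bound} $J_\mathrm{B}(k)\geq0$
and solves the problem $\mathbb{P}(k)$:
\begin{subequations}
\begin{align}
  \min_{u_{\cdot|k}\in\mathcal{U}(x(k))}\ &
     G(x_{\cdot|k},u_{\cdot|k},u_\mathrm{des}(k))\\
  \text{s.t. }\ & J(x(k),u_{\cdot|k})\leq J_\mathrm{B}(k).\label{eq:bound}
\end{align}
\end{subequations}
It picks a minimizer $u^*_{\cdot|k}$, applies $u(k):=u^*_{0|k}$, and chooses
$J_\mathrm{B}(k+1)$ according to the next assumption. This is
\cite[Algorithm~1]{Milios}. We abbreviate
$V_k:=J(x(k),u^*_{\cdot|k})$ and $\ell_k:=\ell(x(k),u(k))$.

\begin{ass}\label{ass:update}
There are constants $0<\zeta_\mathrm{min}\leq\rho\leq1$ with the following
property. Whenever $u^*_{\cdot|k}$ is feasible for $\mathbb{P}(k)$, there are
a candidate $u^\mathrm{c}_{\cdot|k+1}\in\mathcal{U}(x(k+1))$ and a number
$\zeta(k+1)\in[\zeta_\mathrm{min},\rho]$ with
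\begin{multline}\label{eq:update}
  J(x(k+1),u^\mathrm{c}_{\cdot|k+1})\leq V_k-\rho\,\ell_k\\
  \leq J_\mathrm{B}(k+1)\leq V_k-\zeta(k+1)\,\ell_k.
\end{multline}
\end{ass}

Finally, let $V^\mathrm{MPC}(x)$ be the minimum of $J(x,\cdot)$ over
$\mathcal{U}(x)$. As in~\cite{Milios}, the formulation presupposes that this
minimum and the one in $\mathbb{P}(k)$ are attained when the feasible set is
nonempty.

\section{Theoretical Results}
We first prove the main theorem, then obtain the uniform version from the same
count, and finally compare with the known arguments.

\subsection{Bounded convergence}\label{sec:convergence}
The last hypothesis concerns the initial value of the bound.

\begin{ass}\label{ass:initial}
For some $\alpha_2\in\mathcal{K}_\infty$ and all $x(0)\in\mathcal{X}$,
\begin{equation*}
  V^\mathrm{MPC}(x(0))\leq J_\mathrm{B}(0)\leq\alpha_2(\lVert x(0)\rVert).
\end{equation*}
\end{ass}

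The following is \cite[Theorem~1]{Milios}.

\begin{theo}\label{thm:main}
Suppose that Assumptions \ref{ass:cost}--\ref{ass:initial} hold and that the
origin is an interior point of $\mathcal{X}$. For every $x(0)\in\mathcal{X}$
and every sequence of desired inputs, the filter is feasible at all times, the
constraints are satisfied, and the closed loop is bounded and converging.
\end{theo}

\begin{proof}
\textit{Feasibility:}
By Assumption~\ref{ass:initial}, a sequence attaining $V^\mathrm{MPC}(x(0))$
is feasible for $\mathbb{P}(0)$. If $\mathbb{P}(k)$ is feasible, the candidate
in \eqref{eq:update} is feasible for $\mathbb{P}(k+1)$. Hence
\eqref{eq:constraints} and \eqref{eq:bound} give
$(x(k),u(k))\in\mathbb{X}\times\mathbb{U}$ and $V_k\leq J_\mathrm{B}(k)$ for
all $k$.

\textit{Counting:}
The last inequality of \eqref{eq:update} now yields
\begin{equation}\label{eq:drop}
  J_\mathrm{B}(k+1)\leq J_\mathrm{B}(k)-\zeta_\mathrm{min}\ell_k .
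\end{equation}
Fix $\varepsilon>0$. By \eqref{eq:drop} and Assumption~\ref{ass:cost},
$J_\mathrm{B}$ never increases, and it drops by at least
$\zeta_\mathrm{min}\alpha_\ell(\varepsilon)>0$ whenever
$\lVert x(k)\rVert\geq\varepsilon$. It starts at no more than
$\alpha_2(\lVert x(0)\rVert)$ and stays nonnegative, so
\begin{equation}\label{eq:count}
  \#\{k\geq0\mid\lVert x(k)\rVert\geq\varepsilon\}
  \leq\frac{\alpha_2(\lVert x(0)\rVert)}
           {\zeta_\mathrm{min}\alpha_\ell(\varepsilon)} .
\end{equation}
The set on the left is thus finite for every $\varepsilon$, which means that
$x(k)\to0$. For all $x(0)$ in a small enough ball around the origin, the
right-hand side is less than one. The set is then empty, which means that
$\lVert x(k)\rVert<\varepsilon$ for all $k$.
\end{proof}

\begin{rem}\label{rem:delta}
Any $\delta>0$ with
$\alpha_2(\delta)\leq\zeta_\mathrm{min}\alpha_\ell(\varepsilon)$ whose ball
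lies in $\mathcal{X}$ will do, whatever the desired inputs and the chosen
minimizers. Fitting this ball into $\mathcal{X}$ is the only use of the
interior point hypothesis. The proof in~\cite{Milios} gives a radius without
the factor $\zeta_\mathrm{min}$. The theorem prescribes no radius, but that
one remains available from
$\alpha_\ell(\lVert x(k)\rVert)\leq V_k\leq J_\mathrm{B}(k)\leq
J_\mathrm{B}(0)$.
\end{rem}

\subsection{Uniform asymptotic stability}\label{sec:uniform}
The count can begin at any time at which the inequalities of
Assumption~\ref{ass:initial} hold.

\begin{ass}\label{ass:uniform}
For some $\alpha_2\in\mathcal{K}_\infty$, all $k\in\mathbb{I}_{\geq0}$, and
all $x(k)\in\mathcal{X}$,
\begin{equation*}
  V^\mathrm{MPC}(x(k))\leq J_\mathrm{B}(k)\leq\alpha_2(\lVert x(k)\rVert).
\end{equation*}
\end{ass}

This leads to \cite[Theorem~2]{Milios}.

\begin{theo}\label{thm:uniform}
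Suppose that Assumptions \ref{ass:cost}, \ref{ass:update}, and
\ref{ass:uniform} hold and that the origin is an interior point of
$\mathcal{X}$. For every $k_0\in\mathbb{I}_{\geq0}$, every
$x(k_0)\in\mathcal{X}$, and every sequence of desired inputs, the filter is
feasible from time $k_0$ on, and the closed loop is uniformly asymptotically
stable.
\end{theo}

\begin{proof}
By Assumption~\ref{ass:uniform}, both steps of the preceding proof apply with
initial time $k_0$. They give feasibility and, for every $\varepsilon>0$,
\begin{equation}\label{eq:count_uniform}
  \#\{k\geq k_0\mid\lVert x(k)\rVert\geq\varepsilon\}
  \leq\frac{\alpha_2(\lVert x(k_0)\rVert)}
           {\zeta_\mathrm{min}\alpha_\ell(\varepsilon)} .
\end{equation}
This set is finite. It is empty if $\lVert x(k_0)\rVert<\delta$, where
$\delta$ is the radius of Remark~\ref{rem:delta} and does not depend on $k_0$.
\end{proof}

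\begin{rem}
Under these assumptions the convergence is uniform as well, although
Definition~\ref{def:stability} does not ask for it. Take $\delta$ as above,
let $\lVert x(k_0)\rVert\leq R$, and put
$T:=\lfloor\alpha_2(R)/(\zeta_\mathrm{min}\alpha_\ell(\delta))\rfloor$. By
\eqref{eq:count_uniform} with $\delta$ in place of $\varepsilon$, one of the
$T+1$ states $x(k_0),\dots,x(k_0+T)$ has norm less than $\delta$. Starting the
count there shows that $\lVert x(k)\rVert<\varepsilon$ for all $k\geq k_0+T$.
\end{rem}

\subsection{Comparison}\label{sec:comparison}
The feasibility induction is the one in~\cite{Milios}. The saving lies in what
follows it.

\textbf{Lyapunov argument:}
The proof in~\cite{Milios} derives an upper bound, a lower bound, and a
decrease estimate for $V_k$. It obtains boundedness by comparing level sets.
In a second argument, it shows that the monotone sequence $V_k$ has a limit,
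that its increments therefore vanish, that
$\alpha_\ell(\lVert x(k)\rVert)\to0$, and finally that $x(k)\to0$. The count
needs only the initial bound and the decrease \eqref{eq:drop} of a
nonnegative number. The state-dependent lower bound, the level sets, and the
whole second argument drop out.

\textbf{Summation argument:}
Summing \eqref{eq:drop} bounds the partial sums of
$\sum_k\alpha_\ell(\lVert x(k)\rVert)$, in the spirit of~\cite{Teel}. One then
uses that a bounded nonnegative series converges, that its terms tend to zero,
and that bounds and limits pass through $\alpha_\ell^{-1}$. This route is
already short and is the closest to ours, since \eqref{eq:count} would follow
from the series by Markov's inequality. Comparing with $\varepsilon$ before
adding removes those three steps. No auxiliary limit has to be shown to exist,
and $\alpha_\ell$ enters only through the number $\alpha_\ell(\varepsilon)$.
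Finiteness and emptiness of the set in \eqref{eq:count} are themselves the two
conditions of Definition~\ref{def:stability},~(1).

\section{Extension to Trajectory Tracking}\label{sec:tracking}
Let $r(k)=(x^\mathrm{r}(k),u^\mathrm{r}(k))$ be a trajectory of
\eqref{eq:system} in a set $Z^\mathrm{r}$ contained in the interior of
$\mathbb{X}\times\mathbb{U}$, and put $e(k):=x(k)-x^\mathrm{r}(k)$. The
tracking problem $\mathbb{P}^\mathrm{r}(k)$ of~\cite{Milios} arises from
$\mathbb{P}(k)$ as follows. The terminal set in \eqref{eq:terminal} becomes
$\mathbb{X}^\mathrm{r}_\mathrm{f}(r(k+N))$. The terms of \eqref{eq:cost}
become $\ell^\mathrm{r}(x_{i|k},u_{i|k},r(k+i))$ and
$V^\mathrm{r}_\mathrm{f}(x_{N|k},x^\mathrm{r}(k+N))$, which are continuous,
nonnegative, and zero on the reference. We denote the resulting objects at
time $k$ by $\mathcal{U}^\mathrm{r}_k$, $\mathcal{X}^\mathrm{r}_k$,
$J^\mathrm{r}_k$, $V^\mathrm{r}_k$, $\ell^\mathrm{r}_k$, and
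$J^\mathrm{r}_\mathrm{B}(k)\geq0$.

The next assumption collects
\cite[Assumptions~6--8]{Milios}.\footnote{We correct two misprints in
Assumption~7 of the arXiv version: the candidate is placed there in the input
set of time $k$ instead of $k+1$, and one $\ell^\mathrm{r}$ appears as $\ell$.
The feasibility argument of~\cite{Milios} relies on the same reading.}

\begin{ass}\label{ass:tracking}
There are $\alpha_\ell,\alpha_2\in\mathcal{K}_\infty$ and
$0<\zeta_\mathrm{min}\leq\rho\leq1$ with the following properties.

(i) We have $\ell^\mathrm{r}(x,u,r)\geq\alpha_\ell(\lVert x-x^\mathrm{r}\rVert)$
for all $(x,u)\in\mathbb{X}\times\mathbb{U}$ and
$r=(x^\mathrm{r},u^\mathrm{r})\in Z^\mathrm{r}$.

(ii) Whenever $u^*_{\cdot|k}$ is feasible for $\mathbb{P}^\mathrm{r}(k)$, some
$u^\mathrm{c}_{\cdot|k+1}\in\mathcal{U}^\mathrm{r}_{k+1}(x(k+1))$ and
$\zeta(k+1)\in[\zeta_\mathrm{min},\rho]$ satisfy
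\begin{multline*}
  J^\mathrm{r}_{k+1}(x(k+1),u^\mathrm{c}_{\cdot|k+1})
  \leq V^\mathrm{r}_k-\rho\,\ell^\mathrm{r}_k\\
  \leq J^\mathrm{r}_\mathrm{B}(k+1)
  \leq V^\mathrm{r}_k-\zeta(k+1)\,\ell^\mathrm{r}_k .
\end{multline*}

(iii) For all $x(0)\in\mathcal{X}^\mathrm{r}_0$,
\begin{equation*}
  \min_{v\in\mathcal{U}^\mathrm{r}_0(x(0))}J^\mathrm{r}_0(x(0),v)
  \leq J^\mathrm{r}_\mathrm{B}(0)\leq\alpha_2(\lVert e(0)\rVert).
\end{equation*}
\end{ass}

Counting large tracking errors gives \cite[Theorem~3]{Milios}.

\begin{theo}\label{thm:tracking}
Suppose that Assumption~\ref{ass:tracking} holds and that $x^\mathrm{r}(0)$ is
an interior point of $\mathcal{X}^\mathrm{r}_0$. For every
$x(0)\in\mathcal{X}^\mathrm{r}_0$ and every sequence of desired inputs, the
tracking filter is feasible at all times, and
Definition~\ref{def:stability},~(1) holds with $e$ in place of $x$.
\end{theo}

\begin{proof}
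The minimizer in (iii) is feasible at time $0$, and the candidate in (ii)
carries feasibility from $k$ to $k+1$. Hence the constraints hold and
$V^\mathrm{r}_k\leq J^\mathrm{r}_\mathrm{B}(k)$ for all $k$. Fix
$\varepsilon>0$. By (i) and (ii), the nonnegative bound
$J^\mathrm{r}_\mathrm{B}$ never increases and drops by at least
$\zeta_\mathrm{min}\alpha_\ell(\varepsilon)$ whenever
$\lVert e(k)\rVert\geq\varepsilon$. With (iii),
\begin{equation*}
  \#\{k\geq0\mid\lVert e(k)\rVert\geq\varepsilon\}
  \leq\frac{\alpha_2(\lVert e(0)\rVert)}
           {\zeta_\mathrm{min}\alpha_\ell(\varepsilon)} .
\end{equation*}
This set is finite, and it is empty once $\lVert e(0)\rVert$ is small enough.
\end{proof}

\section{Illustrative Example}\label{sec:example}
Inequality \eqref{eq:count} limits how often the state is far from the origin,
but not when. We show that the bound can be attained, and at arbitrarily late
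times.

Fix an integer $M\geq2$ and take the scalar system $f(x,u)=u$ with
$\mathbb{X}=\mathbb{U}=[-M,M]$, $N=3$, and $\mathbb{X}_\mathrm{f}=\{0\}$. Let
$\ell(x,u)=|x|$, $V_\mathrm{f}=0$, $G=|u_\mathrm{des}(k)-u_{0|k}|^2$, and
\begin{equation*}
  J_\mathrm{B}(0)=M|x(0)|,\qquad J_\mathrm{B}(k+1)=V_k-|x(k)|.
\end{equation*}
For $x\in\mathcal{X}=[-M,M]$, the set $\mathcal{U}(x)$ consists of the
sequences $(a,b,0)$ with $|a|,|b|\leq M$, and their cost is $|x|+|a|+|b|$. At
the successor state $a$, the candidate $(b,0,0)$ costs $|a|+|b|$. Thus
Assumptions \ref{ass:cost}--\ref{ass:initial} hold with $\alpha_\ell(s)=s$,
$\alpha_2(s)=Ms$, and $\zeta_\mathrm{min}=\rho=1$.

Let $S\subset\mathbb{I}_{\geq0}$ be any set with $0\in S$ and $\#S=M$. Put
$s_k=1$ for $k\in S$ and $s_k=0$ otherwise, and let
$\sigma_k:=\#\{j\in S\mid j\geq k\}$. Choose $x(0)=1$ and
$u_\mathrm{des}(k)=s_{k+1}$. Suppose that $x(k)=s_k$ and
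$J_\mathrm{B}(k)=\sigma_k$, as is the case for $k=0$. The sequence
$(s_{k+1},\sigma_{k+2},0)$ has $J=\sigma_k$ and $G=0$, so it solves
$\mathbb{P}(k)$. It leads to $x(k+1)=s_{k+1}$ and
$J_\mathrm{B}(k+1)=\sigma_{k+1}$.

With these minimizers, $|x(k)|\geq1$ exactly for $k\in S$, and both sides of
\eqref{eq:count} equal $M$ at $\varepsilon=1$. The largest element of $S$ is
arbitrary. Assumptions \ref{ass:cost}--\ref{ass:initial} therefore imply no
settling time that is valid for all desired inputs and all choices of
minimizers.

\section{Conclusion}
Under the assumptions of~\cite{Milios}, every time step outside a given ball
uses up a fixed amount of the stability bound. Such steps are therefore finite
in number, and there are none if the initial bound is below that amount. This
proves bounded convergence. Under the corresponding assumptions, moving the
initial time gives uniform asymptotic stability, and centering the ball on the
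reference gives the tracking result.

\begin{thebibliography}{10}

\bibitem{Wabersich}
K.~P. Wabersich and M.~N. Zeilinger.
Linear model predictive safety certification for learning-based control.
In \emph{Proc. IEEE Conference on Decision and Control}, 2018.

\bibitem{Milios}
E.~Milios, K.~P. Wabersich, F.~Berkel, and L.~Schwenkel.
Stability mechanisms for predictive safety filters.
In \emph{Proc. IEEE Conference on Decision and Control}, pages 2409--2416,
2024. Numbering refers to arXiv:2404.05496.

\bibitem{Scokaert}
P.~O.~M. Scokaert, D.~Q. Mayne, and J.~B. Rawlings.
Suboptimal model predictive control (feasibility implies stability).
\emph{IEEE Transactions on Automatic Control}, 44(3):648--654, 1999.

\bibitem{Soloperto}
R.~Soloperto, J.~K\"ohler, and F.~Allg\"ower.
Augmenting MPC schemes with active learning: Intuitive tuning and guaranteed
performance.
\emph{IEEE Control Systems Letters}, 4(3):713--718, 2020.

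\bibitem{Didier}
A.~Didier, A.~Zanelli, K.~P. Wabersich, and M.~N. Zeilinger.
Predictive stability filters for nonlinear dynamical systems affected by
disturbances.
\emph{IFAC-PapersOnLine}, 58(18):200--207, 2024.

\bibitem{Saccani}
D.~Saccani, H.~Shen, L.~Furieri, and G.~Ferrari-Trecate.
Safety-aware performance boosting for constrained nonlinear systems.
arXiv:2603.19361, 2026.

\bibitem{GrueneRantzer}
L.~Gr\"une and A.~Rantzer.
On the infinite horizon performance of receding horizon controllers.
\emph{IEEE Transactions on Automatic Control}, 53(9):2100--2111, 2008.

\bibitem{Teel}
A.~R. Teel, D.~Ne\v{s}i\'c, A.~Lor\'{\i}a, and E.~Panteley.
Summability characterizations of uniform exponential and asymptotic stability
of sets for difference inclusions.
\emph{Journal of Difference Equations and Applications}, 2010.

\bibitem{Gruene}
L.~Gr\"une.
Economic receding horizon control without terminal constraints.
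\emph{Automatica}, 49(3):725--734, 2013.

\bibitem{Schiller}
J.~D. Schiller and M.~A. M\"uller.
Turnpike properties in nonlinear system identification.
arXiv:2609.02071, 2026.

\end{thebibliography}
\end{document}
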